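# Tight Error Bounds for Error Compensated Quantized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient quantization lowers the communication cost of data-parallel learning, and error compensation limits the resulting loss of accuracy. Wu et al. (2018) bounded the error of their ECQ-SGD algorithm for quadratic objectives with bounded gradients. We determine its worst-case long-run error up to absolute constants, both for quadratics and for all smooth strongly convex objectives. The bounds concern the last iterate, allow heterogeneous data and unbounded gradients, and also cover classical error feedback with independent unbiased quantizers. The quantization term can be larger on general objectives than on quadratics by the full condition number, and we prove that this gap is real. With $P$ nodes, the results improve terms in the best known iteration complexities of both algorithms by factors of $\sqrt P$ or $P$.

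## 1. Introduction

Modern training sets are usually spread over many nodes. Under data parallelism, every node computes a gradient on its own data, and the nodes exchange these gradients before each update. For large models, the exchange can take longer than the computation.

Unbiased quantization, as in QSGD (Alistarh et al., 2017), shortens the messages but multiplies the gradient noise. Error feedback (Seide et al., 2014) counters this by storing what was lost and sending it later. ECQ-SGD (Wu et al., 2018) combines the two: a fraction $\alpha$ of the accumulated error is added to the gradient before quantization.

The main theorem of Wu et al. bounds $\mathbb E\|w^{(t)}-w^*\|^2$ when the objective is quadratic, all nodes have the same expected gradient, and the stochastic gradients are uniformly bounded. Later works relax these assumptions and obtain upper bounds under small learning rates. To our knowledge, none of them identifies how large the error really is.

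In this paper, we answer this question. Let the objective be $L$-smooth and $\mu$-strongly convex. Let $\eta$ be the learning rate, $\sigma^2$ the gradient variance, $\zeta^2$ the heterogeneity, and $\gamma$ the relative variance of the quantizer. For ECQ-SGD without time decay, under the parameter conditions stated below, the worst-case long-run error is

$$
\Theta\left(\frac{\eta}{\mu P}\Big[\sigma^2+\gamma(\sigma^2+\zeta^2)\min\Big\{1,\frac{\eta L}{\alpha}\Big\}\Big]\right).
$$

On quadratics, the same formula holds with $\mu$ in place of $L$. Both statements are special cases of one formula, which also covers time decay, QSGD, and classical error feedback.

The usual analysis treats the accumulated error as a small perturbation of the point where gradients are evaluated. This becomes lossy once $\eta L$ exceeds $\alpha$. We instead cancel the perturbation with a potential function, namely a Moreau envelope evaluated at an extrapolated point. For the lower bound, we construct objectives on which zero-mean quantization noise pushes the iterate along a flat direction.

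Section 2 discusses earlier work, and Section 3 lists our assumptions. Sections 4 and 5 give the algorithm and the theorems, and Section 6 compares them with known rates. All proofs follow the references.

## 2. Related Works

**Gradient Quantization.** Alistarh et al. (2017) analyse QSGD, and Stich (2020) extends the analysis to heterogeneous data. DIANA (Mishchenko et al., 2019) removes the effect of heterogeneity by quantizing gradient differences. In these methods, $\gamma$ multiplies the leading noise term. Iosub and Levy (2026) avoid this for convex problems by quantizing a double-momentum estimator, assuming that every sample loss is smooth.

**Error Feedback.** Stich et al. (2018), Stich and Karimireddy (2020), and Stich (2020) analyse classical error feedback with contractive compressors. The closest work to ours is by Murata and Suzuki (2019). They study the ECQ-SGD iteration without time decay for random sparsification, need no gradient bound, and obtain a quantization term that decreases with $P$. For that iteration and $\eta L\le\alpha$, the noise term of our Theorem 2 agrees with theirs, and Theorem 3 shows that it cannot be improved over the class of unbiased quantizers.

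**Tight Bounds.** He et al. (2023) prove lower bounds for zero-respecting algorithms when the compressors may be dependent across nodes, and nearly match them with the multi-round method NEOLITHIC. Thomsen et al. (2026) give tight convergence analyses of error feedback under contractive compression. We study the error caused by sampling and by independent unbiased quantization.

**Analytical Tools.** We use the virtual iterate of Stich et al. (2018). Without noise, our recursion is a form of quasi-hyperbolic momentum (Ma and Yarats, 2019), and the use of convexity in Lemma 3 follows linear coupling (Allen-Zhu and Orecchia, 2017). Davis and Drusvyatskiy (2019) use Moreau envelopes as potentials in another context. Our hard instances are related to the drift caused by anticorrelated noise (Orvieto et al., 2022) and to piecewise quadratic lower bounds for local SGD (Glasgow et al., 2022).

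## 3. Preliminaries

We minimize $f=\frac1P\sum_{p=1}^P f_p$ over $\mathbb R^d$, where node $p$ holds the differentiable function $f_p$. The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $w^*$. We write $\kappa=L/\mu$ and $R=\|w^{(0)}-w^*\|$, where $w^{(0)}$ is deterministic. The following assumptions hold throughout.

**Assumption 1.** For all $w$,

$$
\frac1P\sum_p\|\nabla f_p(w)-\nabla f(w)\|^2\le\zeta^2+M\big(f(w)-f(w^*)\big).
$$

**Assumption 2.** Node $p$ computes $g_p^{(t)}=\nabla f_p(w^{(t)})+\xi_p^{(t)}$. Given the past, the $\xi_p^{(t)}$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_p^{(t)}\|^2\le\sigma^2$.

**Assumption 3.** Each call to the quantizer $Q$ uses fresh independent randomness, and $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le\gamma\|v\|^2$ for all $v$.

The gradient model of Wu et al. has $\zeta=M=0$. If every $f_p$ is convex and $L$-smooth, Assumption 1 holds automatically with $M=4L$ and $\zeta^2=\frac2P\sum_p\|\nabla f_p(w^*)\|^2$.

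A variable without its node index denotes the average over nodes. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $c,c_0$ are sufficiently small positive absolute constants.

## 4. Error Compensated Quantized SGD

Starting from $h_p^{(0)}=0$, the nodes compute

$$
\begin{aligned}
v_p^{(t)}&=\theta g_p^{(t)}+\alpha h_p^{(t)}, & \tilde g_p^{(t)}&=Q(v_p^{(t)}),\\
h_p^{(t+1)}&=\beta h_p^{(t)}+g_p^{(t)}-\tilde g_p^{(t)}, & w^{(t+1)}&=w^{(t)}-\eta\tilde g^{(t)},
\end{aligned}\tag{1}
$$

where $\eta>0$, $\alpha\ge0$ and $\beta,\theta\in[0,1]$.

ECQ-SGD is the case $\theta=1$. QSGD is the case $\theta=1$, $\alpha=0$, where we may take $\beta=1/2$. The extra coefficient $\theta$ lets us include classical error feedback (EF), which sends $Q(g_p+h_p)/(1+\gamma)$. This is (1) with $\beta=1$ and $\theta=\alpha=1/(1+\gamma)$, for the quantizer $v\mapsto\alpha Q(v/\alpha)$, which also satisfies Assumption 3.

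Define

$$
\rho=1-\beta+\alpha,\qquad \omega=\frac{1-\beta}{\rho}\in[0,1].
$$

Here $\rho$ is the rate at which the memory empties, and $\omega$ is the fraction of each error that is never compensated. We always assume

$$
(1-\theta)(1-\beta)=0,\qquad \eta\mu\le\rho\le\min\{\theta,\tfrac12\},\qquad \gamma\alpha^2\le\rho,\qquad \theta\eta L\le\tfrac12. \tag{2}
$$

The third condition is within a factor of two of the stability condition $\gamma\alpha^2<\rho(2-\rho)$ of Wu et al.

Let $\varepsilon_p^{(t)}=\tilde g_p^{(t)}-v_p^{(t)}$ be the quantization error. Put $z=\eta(1-\omega)h$ and $x=w-z$. Marking the next iteration by $+$ and using $\omega(1-\theta)=0$, we obtain from (1)

$$
\begin{aligned}
z^+&=(1-\rho)z+\eta(1-\theta)g-\eta(1-\omega)\varepsilon,\\
x^+&=x-\eta(g+\omega\varepsilon),\\
w^+&=(1-\rho)w+\rho x-\eta(\theta g+\varepsilon).
\end{aligned}\tag{3}
$$

## 5. Theoretical Analysis

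We first bound the quantization error. We then treat quadratic and general objectives, and finally give the matching lower bounds. All three theorems are expressed through

$$
\boxed{\ \mathcal E(a)=\frac{\eta}{\mu P}\Big[\sigma^2+\gamma B\big(\omega^2+\chi(a)\big)\Big],\qquad B=\zeta^2+(\theta^2+\rho)\sigma^2,\qquad \chi(a)=\frac{\eta a}{\rho+\theta^2\eta a}.\ }
$$

The quantity $B$ takes the place of the uniform gradient bound of Wu et al. By (2), $\frac{\eta\mu}{2\rho}\le\chi(\mu)\le\frac{\eta\mu}{\rho}\le1$.

### 5.1 Variance Bound of Quantization Error

For a sequence $(y_t)_{t\ge0}$, define

$$
(\mathcal Ry)_t=\sum_{j<t}(1-\rho)^{t-1-j}y_j,\qquad (\mathcal Sy)_t=y_t+\rho\sum_{j<t}\big(1-\tfrac{3\rho}8\big)^{t-1-j}y_j,
$$

and let $\mathcal F=\theta I+\rho(1-\theta)\mathcal R$ and $\mathcal N=I-\alpha\mathcal R$. The weights of $\mathcal F$ are nonnegative and sum to at most one. Since $h_p=\mathcal R((1-\theta)g_p-\varepsilon_p)$ and $\alpha(1-\theta)=\rho(1-\theta)$, we have

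$$
v_p=\mathcal Fg_p-\alpha\mathcal R\varepsilon_p,\qquad w^{(t+1)}=w^{(t)}-\eta(\mathcal Fg+\mathcal N\varepsilon)_t. \tag{4}
$$

The gradient and the memory both depend on earlier quantization errors, so they are generally not independent. The following bound allows for this.

**Lemma 1.** *Let $J_t=\frac1P\sum_p\mathbb E\|(\mathcal F\nabla f_p(w))_t\|^2$. Then*

$$
\mathbb E\|\varepsilon^{(t)}\|^2\lesssim\frac\gamma P\big[(\theta^2+\rho)\sigma^2+(\mathcal SJ)_t\big].
$$

### 5.2 Convergence for Quadratic Optimization

**Theorem 1.** *Let each $f_p$ be quadratic, with Hessian $0\preceq A_p\preceq LI$. If $\eta L\gamma\log(2\kappa)\le c_0P$, then for every $T$,*

$$
\mathbb E\|w^{(T)}-w^*\|^2\lesssim\kappa R^2e^{-\eta\mu T/16}+\mathcal E(\mu).
$$

*Assumption 1 is needed only at $w^*$.*

The quantizer may move its noise between eigendirections over time. The proof therefore needs response bounds that are uniform over the spectrum.

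**Lemma 2.** *For $\ell\in[\eta\mu,\eta L]$, let $u_0=0$, $u_1=1$ and*

$$
u_{t+2}=(2-\rho-\theta\ell)u_{t+1}-(1-\rho-\theta\ell+\rho\ell)u_t.
$$

*Put $u'_t=u_{t+1}-u_t$ and $k_t=\rho u_t+\theta u'_t$. Then*

$$
\rho^2u_t^2+(1+\rho t)^2(u_t')^2\lesssim e^{-\eta\mu t/8},\qquad \ell k_t^2\lesssim\varphi_t:=\min\Big\{\eta L,\frac1{t+1}\Big\}e^{-\eta\mu t/8}.
$$

### 5.3 Convergence for Strongly Convex Optimization

**Theorem 2.** *Suppose that $\eta L\le1$ or $\theta\ge5\rho$, and that*

$$
\eta\gamma\big[L+(1+\chi(L))M\big]\le c_0P. \tag{5}
$$

*Then for every $T$,*

$$
\mathbb E\|w^{(T)}-w^*\|^2\lesssim\mathcal B_T:=\kappa R^2e^{-c\eta\mu T}+\mathcal E(L).
$$

*If $T\ge1/(\eta\mu)$, the average $\bar w$ of $w^{(0)},\dots,w^{(T-1)}$ with weights proportional to $e^{c\eta\mu t}$ also satisfies $\mathbb Ef(\bar w)-f(w^*)\lesssim\mu\mathcal B_T$.*

For ECQ-SGD, the first hypothesis follows from (2), and $\chi(L)\le1$. Condition (5) then only asks that $\eta\gamma(L+M)/P$ be small, as for QSGD.

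The obstacle in the proof is the cross term $\langle\nabla f(w),z\rangle$, which appears when $\|x^+-w^*\|^2$ is expanded. To cancel it, let $f_\lambda(u)=\min_y\{f(y)+\|u-y\|^2/(2\lambda)\}$, with $f_0=f$, and set

$$
m=\frac2{2-\theta-\rho},\quad b=\frac{m(\theta-\rho)}2,\quad \Lambda=\frac\eta{m\rho},\quad \lambda=b^2\Lambda,\quad \Psi=2\Lambda\big(f_\lambda(x+mz)-f(w^*)\big).
$$

Write $G=\nabla f(w)$, and let $\mathbb E_t$ be the expectation given the state at the start of iteration $t$.

**Lemma 3.** *We have $0\le\Psi\lesssim\frac\eta\rho(f(w)-f(w^*))+\|z\|^2$. If $\eta L\le1$ or $\theta\ge5\rho$, then*

$$
2\eta\langle G,z\rangle+\eta^2\|G\|^2\le\Psi-\mathbb E_t\Psi^++\eta\langle G,w-w^*\rangle+\eta^2\,\mathbb E_t\big[\|\xi\|^2+128\chi(L)\|\varepsilon\|^2\big].
$$

### 5.4 Matching Lower Bounds

**Theorem 3.** *Fix $P\ge2$, $0<\mu\le L$, $\sigma,\zeta,\gamma\ge0$, parameters satisfying (2), and any $T_0$. There are an instance in dimension three satisfying Assumptions 1–3 with $M=0$ and $w^{(0)}=w^*$, and a time $T\ge T_0$, such that*

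$$
\mathbb E\|w^{(T)}-w^*\|^2\gtrsim\mathcal E(L).
$$

*The same holds with $\mathcal E(\mu)$ for an instance in which every $f_p$ is quadratic with Hessian $\mu I$.*

Thus $\mathcal E(\mu)$ and $\mathcal E(L)$ are sharp in all parameters simultaneously, throughout the ranges of Theorems 1 and 2. The worst case is taken over all quantizers satisfying Assumption 3, so a particular quantizer may do better. We do not claim that the transient terms or the learning-rate conditions are sharp.

## 6. Comparison and Parameter Study

### 6.1 Iteration Complexity

Consider the setting $\zeta=M=0$ of Wu et al., with $\gamma\ge1$. Table 1 counts the communication rounds needed for $\mu\,\mathbb E\|w-w^*\|^2\le\epsilon$, up to logarithmic factors, where $N=\sigma^2/(\mu P\epsilon)$. The earlier results are stated for function values, which Theorem 2 also controls.

**Table 1.** Upper bounds on the number of rounds.

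| Method | Analysis | Rounds |
|---|---|---|
| QSGD | Stich (2020) | $\kappa+\gamma\kappa/P+\gamma N$ |
| NEOLITHIC | He et al. (2023) | $\gamma\sqrt\kappa+N$ |
| ECQ-SGD | Murata and Suzuki (2019) | $\gamma+\kappa+\gamma\kappa/\sqrt P+N+\gamma\sqrt{\kappa N}$ |
| ECQ-SGD | **Theorem 2** | $\gamma+\kappa+\gamma\kappa/P+N+\gamma\min\{N,\sqrt{\kappa N}\}$ |
| ECQ-SGD, quadratic | **Theorem 1** | $\gamma+\kappa+\gamma\kappa/P+N+\gamma\sqrt N$ |
| EF | Stich (2020) | $\gamma\kappa+N+\sqrt{P\gamma\kappa N}$ |
| EF | **Theorem 2** | $\gamma+\kappa+\gamma\kappa/P+N+\sqrt{\gamma\kappa N}$ |
| EF, quadratic | **Theorem 1** | $\gamma+\kappa/\gamma+\gamma\kappa/P+N$ |

To obtain our rows, take $\beta=1$ and $\alpha=1/(1+\gamma)$, and put $n=1/(\eta\mu)$. The hypotheses hold once $n$ exceeds a constant multiple of $\gamma+\kappa+\gamma\kappa/P$ for Theorem 2, or of $\gamma+\theta\kappa+\gamma\kappa\log(2\kappa)/P$ for Theorem 1. Moreover,

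$$
\frac{\mu\,\mathcal E(a)}\epsilon=\frac Nn\big[1+\gamma(\theta^2+\alpha)\chi(a)\big].
$$

The second term in the bracket is $O(\gamma\min\{1,\gamma\eta a\})$ for $\theta=1$, and $O(\gamma\eta a)$ for $\theta=\alpha$. We solve for $n$ and run for $n$ times a logarithmic number of rounds.

The results of Stich (2020) for EF and of He et al. (2023) also apply to biased compressors, whereas our gains use independence and unbiasedness. Within that class, the gains are polynomial. For example, when $\kappa=N=P=\sqrt\gamma$, our bound for EF is $\tilde O(\gamma)$, while every earlier row is at least $\gamma^{5/4}$. NEOLITHIC can be better when $\kappa$ is large. Our lower bounds concern iteration (1), not all algorithms.

### 6.2 Parameter Study

For ECQ-SGD, the quantization term of $\mathcal E$ equals that of QSGD times a factor of order

$$
\omega^2+\frac{\eta\mu}\rho\quad\text{on quadratics},\qquad \omega^2+\min\Big\{1,\frac{\eta L}\rho\Big\}\quad\text{in general}.
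$$

Hence compensation never increases the worst-case error by more than a constant factor. A large gain requires $1-\beta\ll\alpha$, which agrees with the experimental preference for $\beta=1$ reported by Wu et al.

With $\beta=1$ and $\alpha$ of order $1/\gamma$, the gain begins at $\eta\approx1/(\gamma\mu)$ on quadratics, but only at $\eta\approx1/(\gamma L)$ in general. For admissible learning rates between these values, the advantage over QSGD does not extend to all smooth strongly convex objectives.

## 7. Conclusion

We have determined the worst-case long-run error of ECQ-SGD and of classical error feedback under independent unbiased quantization. One formula describes quadratic and general strongly convex objectives, with curvature $\mu$ in the first case and $L$ in the second. The bounds need no gradient bound and improve the known iteration complexities of both algorithms.

---

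# Supplementary Material

We normalize $w^*=0$ and $f(w^*)=0$. Then

$$
\langle G,w\rangle\ge\max\{f(w),\ \mu\|w\|^2,\ \|G\|^2/L\}. \tag{6}
$$

All second moments are finite, by induction on $t$. The sequence $\xi_p^{(0)},\varepsilon_p^{(0)},\xi_p^{(1)},\dots$ consists of martingale differences, so its terms are uncorrelated. The same is true of the node averages.

We also use two facts about $\mathcal S$, whose weight at lag $i$ is denoted by $s_i$:

$$
\|\mathcal Fy\|^2,\ \|\mathcal Ny\|^2\le2\,\mathcal S\|y\|^2,\qquad \sum_{i\ge0}s_ie^{ri}\lesssim1\quad\text{for }0\le r\le\rho/4. \tag{7}
$$

The first follows from the Cauchy–Schwarz inequality, and the second from summing a geometric series.

## A. Proof for Lemma 1

Let $S_t=\frac1P\sum_p\mathbb E\|v_p^{(t)}\|^2$ and $H_t=\sum_{j<t}(1-\rho)^{2(t-1-j)}S_j$. By (4),

$$
v_p=\mathcal F\nabla f_p(w)+(\mathcal F\xi_p-\alpha\mathcal R\varepsilon_p).
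$$

The squared weights of $\mathcal F$ sum to at most $\theta^2+\rho$. We apply $\|y+y'\|^2\le9\|y\|^2+\frac98\|y'\|^2$, orthogonality within the bracket, and $\gamma\alpha^2\le\rho$. This gives

$$
S_t\le I_t+\tfrac98\rho H_t,\qquad I_t=9J_t+\tfrac98(\theta^2+\rho)\sigma^2.
$$

Since $(1-\rho)^2\le1-\frac32\rho$,

$$
H_{t+1}=(1-\rho)^2H_t+S_t\le(1-\tfrac38\rho)H_t+I_t.
$$

Hence $S_t\le\frac98(\mathcal SI)_t$. Conditional independence across nodes gives $\mathbb E\|\varepsilon^{(t)}\|^2\le\gamma S_t/P$, and (7) with $r=0$ finishes the proof. ∎

## B. Proof for Lemma 2

The characteristic roots are $\lambda_i=1-\nu_i$, where

$$
\nu_1+\nu_2=\rho+\theta\ell\le1,\qquad \nu_1\nu_2=\rho\ell.
$$

Order them so that $|\nu_1|\le|\nu_2|$. Then $\rho+\theta\ell\le2|\nu_2|$, and

$$
u_t=\sum_{j<t}\lambda_1^{t-1-j}\lambda_2^j,\qquad u'_t=\lambda_2^t-\nu_1u_t.
$$

We will use $\nu e^{-\nu t/8}\lesssim1/(t+1)$ for $0<\nu\le1$.

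**Real roots.** Here $0<\nu_1\le\nu_2<1$ and $\eta\mu/2\le\rho\ell/(\rho+\theta\ell)\le\nu_1\le2\ell$. We have

$$
\nu_2u_t\le\nu_2e^{-\nu_1(t-1)/2}\sum_{j\ge0}e^{-\nu_2j/2}\lesssim e^{-\nu_1t/2}.
$$

This bounds $\rho u_t$. It also gives

$$
(1+\rho t)|u_t'|\lesssim(1+\nu_2t)\Big(e^{-\nu_2t}+\frac{\nu_1}{\nu_2}e^{-\nu_1t/2}\Big)\lesssim e^{-\nu_1t/4}.
$$

Finally, $\ell|k_t|\le3\nu_1\nu_2u_t+\theta\ell\lambda_2^t$, so

$$
\ell k_t^2\lesssim\frac{\nu_1^2}\ell e^{-\nu_1t}+\theta^2\ell e^{-\nu_2t}\lesssim\sum_{i=1,2}\min\{\ell,\nu_i\}e^{-\nu_it}\lesssim\varphi_t.
$$

**Complex roots.** Write $\nu_{1,2}=\nu_R\pm i\nu_I$ with $\nu_I>0$. Then $\rho/2\le\nu_R\le1/2$ and $|\nu|^2=\rho\ell$, which implies $\rho\le4\ell$. Also $|\lambda_i|^2=1-\rho-(\theta-\rho)\ell\le1-\rho$.

If $\nu_I\ge\nu_R$, then $|\nu||u_t|\le|\nu||\lambda_1|^t/\nu_I\le\sqrt2e^{-\rho t/2}$. Otherwise, $|\lambda_1|^2\le1-2\nu_R+2\nu_R^2\le1-\nu_R$, and

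$$
|\nu||u_t|\le\sqrt2\,\nu_Rt\,e^{-\nu_R(t-1)/2}\lesssim e^{-\nu_Rt/4}.
$$

In both cases, $|\nu||u_t|\lesssim e^{-\rho t/8}$. The same bound follows for $\rho|u_t|$ and $|u_t'|$. Moreover,

$$
\ell|k_t|\le|\nu|^2|u_t|+2|\nu||u'_t|\lesssim\sqrt{\rho\ell}\,e^{-\rho t/8},
$$

so $\ell k_t^2\lesssim\rho e^{-\rho t/4}$. The claims follow from $\eta\mu\le\rho\le4\eta L$. ∎

## C. Proof for Theorem 1

**Response formulas.** Let $A=\frac1P\sum_pA_p$. Consider an eigen-coordinate of $A$ with eigenvalue $a$, and put $\ell=\eta a$. Without noise, (3) started from $(x_0,w_0)$ gives $w_t=\rho u_tx_0+u_t'w_0$. This holds for $t=0,1$, and hence for all $t$ by the Cayley–Hamilton theorem.

Let $y=\rho u+u'$, and write $(k\star\xi)_t=\sum_{j<t}k_{t-1-j}\xi^{(j)}$. By linearity,

$$
w=y\,w^{(0)}-\eta\,k\star\xi-\eta\,(\omega\rho u+u')\star\varepsilon. \tag{8}
$$

Since $y_t=u_{t+1}-(1-\rho)u_t$, we have $\mathcal Ry=u$. Thus $\mathcal Fy=k$ and $\mathcal Ny=\omega\rho u+u'$. Convolutions commute, so

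$$
\mathcal Fw=k\,w^{(0)}-\eta(\mathcal Fk)\star\xi-\eta(\mathcal Nk)\star\varepsilon. \tag{9}
$$

**Quantization error.** From $\frac1P\sum_pA_p^2\preceq LA$, we get $J_t\le2\zeta^2+2L\,\mathbb E\|A^{1/2}(\mathcal Fw)_t\|^2$. Now (9), orthogonality, Lemma 2 and (7) give

$$
J_t\lesssim\zeta^2+\frac L\eta R^2\varphi_t+\eta L\sum_{j<t}(\mathcal S\varphi)_{t-1-j}\Big(\frac{\sigma^2}P+\mathbb E\|\varepsilon^{(j)}\|^2\Big). \tag{10}
$$

Let $r=\eta\mu/16$. Splitting the sum at $t+1=1/(\eta L)$ and $t+1=1/(\eta\mu)$ shows that $\sum_te^{rt}\varphi_t\lesssim\log(2\kappa)$. By (7), the same holds for $\mathcal S\varphi$.

We only use $R\ge\|w^{(0)}\|$, so by taking a limit we may assume $R>0$. Define

$$
\Gamma_t=\frac{\sigma^2+\gamma B}P+\frac{LR^2}\eta e^{-rt},\qquad K=\max_{t\le T}\frac{\mathbb E\|\varepsilon^{(t)}\|^2}{\Gamma_t}.
$$

We have $\Gamma_{t-i}\le e^{ri}\Gamma_t$ and $\varphi_t\le\eta Le^{-rt}$. Hence $\mathcal S\Gamma\lesssim\Gamma$, and for $t\le T$, (10) yields

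$$
J_t\lesssim\zeta^2+\eta L\log(2\kappa)(1+K)\Gamma_t.
$$

Lemma 1 now gives $K\lesssim1+c_0(1+K)$. For small $c_0$, this forces $K\lesssim1$.

**Last iterate.** By (8) and Lemma 2,

$$
\mathbb E\|w^{(T)}\|^2\lesssim R^2e^{-2rT}+\eta^2\sum_{i<T}e^{-2ri}\Big[\frac{\sigma^2}P+\Big(\omega^2+\frac1{(1+\rho i)^2}\Big)\Gamma_{T-1-i}\Big].
$$

The decaying part of $\Gamma$ contributes $O(\eta LR^2e^{-rT}/r)=O(\kappa R^2e^{-rT})$. The rest of the sum is at most a constant times

$$
\frac{\eta\sigma^2}{\mu P}+\frac{\sigma^2+\gamma B}P\Big(\frac{\eta\omega^2}\mu+\frac{\eta^2}\rho\Big)\lesssim\mathcal E(\mu).\qquad∎
$$

## D. Proof for Lemma 3

We use standard properties of the Moreau envelope. It is convex and satisfies $0\le f_\lambda\le f$ and $\nabla f_\lambda(u)=\nabla f(u-\lambda\nabla f_\lambda(u))$. Its conjugate is $f^*+\frac\lambda2\|\cdot\|^2$, so it is $L_\lambda$-smooth with $L_\lambda=L/(1+\lambda L)$.

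The definitions give

$$
1\le m\le4,\qquad m(1-\rho)=1+b,\qquad m(1-\theta)=1-b,\qquad \tfrac{\theta-\rho}2\le b\le\theta.
$$

Since $\rho\eta L\le1/2$, we have $\theta^2\eta L\le(2b+\rho)^2\eta L\le8b^2\eta L+\rho$. Therefore

$$
\Lambda L_\lambda=\frac{\eta L}{m\rho+b^2\eta L}\le8\chi(L),\qquad b^2\Lambda L_\lambda\le1. \tag{11}
$$

**Size of the potential.** We have $x+mz=w+(m-1)z$ with $0\le m-1\le4\theta$. Smoothness and nonnegativity of $f_\lambda$ give

$$
f_\lambda(x+mz)\le2f(w)+16\theta^2L_\lambda\|z\|^2.
$$

The first claim follows from (11), $\Lambda\le\eta/\rho$ and $\theta^2\chi(L)\le1$.

**Decrease of the potential.** Let $u=w+bz$ and $q=\nabla f_\lambda(u)$. By (3),

$$
x+mz=u+m\rho z,\qquad x^++mz^+=u-b\eta g-(\omega+m(1-\omega))\eta\varepsilon.
$$

Convexity gives $\Psi\ge2\Lambda f_\lambda(u)+2\eta\langle q,z\rangle$. Smoothness and (11) give

$$
\mathbb E_t\Psi^+\le2\Lambda f_\lambda(u)-2\eta b\Lambda\langle q,G\rangle+\eta^2b^2\Lambda L_\lambda\|G\|^2+\Xi,
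$$

where $\Xi=\eta^2\mathbb E_t[\|\xi\|^2+128\chi(L)\|\varepsilon\|^2]$. Subtracting,

$$
\mathbb E_t\Psi^+-\Psi+2\eta\langle G,z\rangle\le2\eta\langle G-q,z\rangle-2\eta b\Lambda\langle q,G\rangle+\eta^2b^2\Lambda L_\lambda\|G\|^2+\Xi. \tag{12}
$$

If $b=0$, then $q=G$, and the right side equals $\Xi$.

Suppose $b>0$. Co-coercivity of $\nabla f$ at the points $w$ and $u-\lambda q$ reads

$$
\langle G-q,\lambda q-bz\rangle\ge\|G-q\|^2/L.
$$

Since $\lambda/b=b\Lambda$, the first two terms on the right of (12) sum to at most

$$
-2\eta\Big(b\Lambda\|q\|^2+\frac{\|G-q\|^2}{bL}\Big)\le-\frac{2\eta b\Lambda}{1+\lambda L}\|G\|^2,
$$

where we minimized the bracket over $q$. Because $b\eta L\le1/2$, the third term cancels at most half of this quantity. So the right side of (12) is at most $\Xi-\vartheta\eta^2\|G\|^2$, where

$$
\vartheta=\frac{b\Lambda}{\eta(1+\lambda L)}=\Big(\frac{2\rho}{\theta-\rho}+b\eta L\Big)^{-1}.
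$$

If $\theta\ge5\rho$, then $b>0$ and $\vartheta\ge1$, which proves the claim. If $\eta L\le1$, we bound the right side of (12) by $\Xi$ and use $\eta^2\|G\|^2\le\eta\langle G,w\rangle$, which follows from (6). ∎

## E. Proof for Theorem 2

Write $\chi=\chi(L)$, $\tau=\frac12\min\{1,\eta L/\rho\}$ and $\psi=\frac{1-\theta}{1-\rho}\in[0,1]$. Then $\tau\le\chi$ and $2\tau\rho\ge\eta\mu$.

**One iteration.** Let $C=2\eta\langle G,z\rangle+\eta^2\|G\|^2$. By (3),

$$
\begin{aligned}
\mathbb E_t\|x^+\|^2&=\|x\|^2-2\eta\langle G,w\rangle+C+\eta^2\mathbb E_t[\|\xi\|^2+\omega^2\|\varepsilon\|^2],\\
\frac{\mathbb E_t\|z^+\|^2}{(1-\rho)^2}&\le\|z\|^2+\psi C+\eta^2\mathbb E_t[\|\xi\|^2+4\|\varepsilon\|^2].
\end{aligned}
$$

Define

$$
U=\|x\|^2+\frac{\tau\|z\|^2}{(1-\rho)^2}+(1+\tau\psi)\Psi,\qquad D=\eta\langle G,w\rangle+2\tau\rho\|z\|^2.
$$

We bound $C$ by Lemma 3 and use $(1-\rho)^{-2}\ge1+2\rho$ and $1+\tau\psi\le3/2$. This gives

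$$
\mathbb E_tU^+\le U-\tfrac12D+O(\eta^2)\,\mathbb E_t\big[\|\xi\|^2+(\omega^2+\chi)\|\varepsilon\|^2\big].
$$

By (6) and the first part of Lemma 3, $\eta\mu U\lesssim D$ and $U^{(0)}\lesssim\kappa R^2$. Fix $c\le1/4$ so small that $r=c\eta\mu$ satisfies $rU\le D/4$.

For a nonnegative sequence $y$, write $[y]_{r'}=\sum_{t<T}e^{-r'(T-1-t)}\mathbb Ey_t$ and $[y]=[y]_r$. Unrolling the recursion gives

$$
\mathbb EU^{(T)}+[D]\lesssim\kappa R^2e^{-rT}+\eta^2[\|\xi\|^2]+(\omega^2+\chi)\eta^2[\|\varepsilon\|^2]. \tag{13}
$$

Here $\eta^2[\|\xi\|^2]\lesssim\eta\sigma^2/(\mu P)$.

**Quantization error.** For $0<r'\le\rho/4$, (7) implies $[\mathcal Sy]_{r'}\lesssim[y]_{r'}$. We split $\nabla f_p=G+(\nabla f_p-G)$ in Lemma 1 and apply Assumption 1 to obtain

$$
[\|\varepsilon\|^2]_{r'}\lesssim\frac\gamma P\Big(\frac B{r'}+[\|\mathcal FG\|^2]_{r'}+M[f(w)]_{r'}\Big). \tag{14}
$$

We claim that

$$
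\eta^2[\|\mathcal FG\|^2]\lesssim\frac{\eta L}{1+\chi}\,W,\qquad W:=[D]+\eta^2[\|\xi\|^2+\|\varepsilon\|^2]. \tag{15}
$$

If $\eta L\le\rho$, then $\chi\le1$, and (15) follows from (7) and $\eta^2\|G\|^2\le\eta LD$.

If $\eta L>\rho$, we use the first line of (3), which gives

$$
z=\eta\mathcal R\big((1-\theta)G+\xi'\big),\qquad \xi'=(1-\theta)\xi-(1-\omega)\varepsilon. \tag{16}
$$

Hence $\eta\mathcal FG=\theta\eta G+\rho z-\eta\rho\mathcal R\xi'$. In this case $\rho\|z\|^2\le D$. Orthogonality gives $\rho^2[\|\mathcal R\xi'\|^2]\lesssim\rho[\|\xi'\|^2]$. So the left side of (15) is $O((\rho+\theta^2\eta L)W)=O(\eta LW/\chi)$. Since now $\chi\ge1/2$, the claim follows.

Combining (14), (15), (5) and $\eta f(w)\le D$, we get

$$
\eta^2[\|\varepsilon\|^2]\lesssim\frac{\eta\gamma B}{\mu P}+\frac{c_0}{1+\chi}W.
$$

For small $c_0$, the term $\eta^2[\|\varepsilon\|^2]$ inside $W$ can be absorbed on the left. We insert the result in (13). As $\omega^2+\chi\le1+\chi$, the term $[D]$ appears on the right with coefficient $O(c_0)$, so it can be absorbed too. Thus

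$$
\mathbb EU^{(T)}+[D]\lesssim\mathcal B_T. \tag{17}
$$

By Jensen's inequality, $\mathbb Ef(\bar w)\le[D]/(\eta[1])$. For $T\ge1/(\eta\mu)$, we have $[1]\gtrsim1/(\eta\mu)$, which proves the bound for $\bar w$.

**Last iterate.** Since $w=x+z$ and $\|x\|^2\le U$, it remains to bound $z^{(T)}$. If $\eta L>\rho$, then $\|z\|^2\le2U$, and (17) suffices.

Otherwise, (16), the Cauchy–Schwarz inequality and orthogonality give

$$
\mathbb E\|z^{(T)}\|^2\lesssim\frac{\eta^2}\rho[\|G\|^2]_{\rho/4}+\eta^2[\|\xi\|^2+\|\varepsilon\|^2]_{\rho/4}.
$$

We apply (14) with $r'=\rho/4$, then (5), (6), (7) and $[y]_{\rho/4}\le[y]$. This yields

$$
\mathbb E\|z^{(T)}\|^2\lesssim[D]+\frac{\eta^2(\sigma^2+\gamma B)}{P\rho}\lesssim\mathcal B_T,
$$

because $\eta\mu/\rho\le\min\{1,2\chi\}$. ∎

## F. Proof for Theorem 3

As $\mathcal E$ is a sum of three terms, it suffices to attain each term on some instance.

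**The instances.** Write $w=(X,Y,Z)$ and take

$$
f_p(w)=\phi(X,Y)+\tfrac\mu2Z^2+\zeta_pZ,\qquad Q(v)=v+\sqrt\gamma\,v_Z\,\varsigma\,(0,1,0).
$$

Here $\sum_p\zeta_p=0$ and $\frac1P\sum_p\zeta_p^2=\zeta^2$, and $\varsigma$ is a fresh random variable with mean zero and variance one. The gradient noise is Gaussian with variance $\sigma^2$ and acts on $Z$ only. Assumptions 1–3 hold with $M=0$.

The $Z$-coordinates of all variables form a Gaussian process that is independent of the draws $\varsigma$. By (4),

$$
v_{p,Z}-v_Z=\mathcal F(\zeta_p+\xi_{p,Z}-\xi_Z).
$$

At times $t\ge1/\rho$, the weights of $\mathcal F$ sum to at least $1/2$. Their squares sum to at least $\theta^2+(1-\theta)^2\rho/4\gtrsim\theta^2+\rho$. Since $P\ge2$,

$$
\frac1P\sum_p\mathbb E(v_{p,Z}^{(t)})^2\ge\frac1P\sum_p\mathbb E(v_{p,Z}^{(t)}-v_Z^{(t)})^2\gtrsim B\qquad(t\ge1/\rho). \tag{18}
$$

**A scalar recursion.** For $a\in[\mu,L]$, let $F(y)=ay$ for $y\ge0$ and $F(y)=\mu y$ for $y\le0$. Consider the noise-free form of (3),

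$$
x_{t+1}=x_t-\eta F(y_t),\qquad y_{t+1}=(1-\rho)y_t+\rho x_t-\theta\eta F(y_t). \tag{19}
$$

*Fact 1. If $x_n\le0$ or $a=\mu$, then $\sum_ty_t^2\gtrsim x_n^2/(\eta\mu)$.*

When $a=\mu$ the recursion is linear, so we may assume $x_n\le0$. Let $K=\lceil1/(\eta\mu)\rceil$ and $\Sigma=\sum_{t=n}^{n+2K}|y_t|$. Since $F(y)\ge-\mu|y|$, in this window we have

$$
x_t\le x_n+\eta\mu\Sigma,\qquad \rho x_t\ge y_{t+1}-y_t-2\rho|y_t|.
$$

Multiply the second inequality by the weights $(K-|t-n-K|)_+$, whose sum is $K^2$, and sum by parts. This gives

$$
\rho K^2(x_n+\eta\mu\Sigma)\ge-\Sigma-2\rho K\Sigma.
$$

Hence $|x_n|\le4\eta\mu\Sigma$. The fact follows from $\sum_ty_t^2\ge\Sigma^2/(2K+1)$.

*Fact 2. Let $(x_0,y_0)=(\omega,1)$, $\delta=\rho+\theta\eta a+\sqrt{\rho\eta a}$ and $n=\lfloor1/(4\delta)\rfloor+1$. Then $y_t\in[\frac12,1]$ for $t<n$, and so $x_n\le\omega-\eta an/2$.*

Suppose the claim holds before time $t<n$. Then $-\eta aj\le x_j\le1$ for $j<t$. Since $\rho+\theta\eta a\le1$, it follows that $y_j-\delta-\delta^2j\le y_{j+1}\le1$. Thus $y_t\ge1-\delta t-\delta^2t^2/2\ge1/2$, which completes the induction.

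We apply both facts to the trajectory started from $(\omega,1)$. For $a=\mu$, we have $\delta\le3\rho$, so

$$
\sum_ty_t^2\gtrsim\frac{\omega^2}{\eta\mu}+\frac1\rho\ge\frac{\omega^2+\chi(\mu)}{\eta\mu}. \tag{20}
$$

If $\beta=1$ and $\eta L\ge\rho$, choose instead $\eta a=\min\{\eta L,\rho/\theta^2\}\ge\rho$. Then $\omega=0$ and $\delta\le3\sqrt{\rho\eta a}$. Hence $x_n<0$ and $x_n^2\gtrsim\eta a/\rho\ge\chi(L)$, so

$$
\sum_ty_t^2\gtrsim\frac{\chi(L)}{\eta\mu}. \tag{21}
$$

**The sampling term.** We have $\mathbb EZ_T^2=\frac{\eta^2\sigma^2}P\sum_{t<T}y_t^2$, where $y$ solves (19) with $a=\mu$ from $(x_0,y_0)=(1,\theta)$. By Fact 1, this is $\gtrsim\eta\sigma^2/(\mu P)$ for large $T$.

**Rare quantization errors.** Take $\phi=\frac\mu2X^2+\int_0^YF(y)\,dy$ and $\pi=1/(2PT)$. Let $\varsigma=\pm\pi^{-1/2}$ with probability $\pi/2$ each, and $\varsigma=0$ otherwise.

Condition on the $Z$-process. For each node $p$ and time $j<T$, consider the event that this is the only nonzero draw before time $T$, and that its sign pushes $Y$ upwards. These events are disjoint, and each has probability $\frac\pi2(1-\pi)^{PT-1}\ge\pi/4$. On such an event, the $Y$-coordinates of $(x,w)$ at time $j+1$ equal

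$$
\frac{\eta\sqrt\gamma\,|v_{p,Z}^{(j)}|}{P\sqrt\pi}\,(\omega,1).
$$

Afterwards they follow (19), which is positively homogeneous. By (18),

$$
\mathbb EY_T^2\ge\frac{\eta^2\gamma}{4P^2}\sum_{p}\sum_{j<T}\mathbb E(v_{p,Z}^{(j)})^2\,y_{T-1-j}^2\gtrsim\frac{\eta^2\gamma B}P\sum_{t\le T-1-1/\rho}y_t^2.
$$

For large $T$, (20) completes the quadratic statement and gives the $\omega^2$ term of $\mathcal E(L)$. Likewise, (21) gives the $\chi(L)$ term when $\beta=1$ and $\eta L\ge\rho$.

**Drift along a flat direction.** It remains to attain the $\chi(L)$ term when $\theta=1$ or $\eta L\le\rho$. Put $a=\frac13\min\{L,\rho/\eta\}$, so that $\chi(L)\le3\eta a/\rho$. If $a<\mu$, then $\chi(L)\le6\chi(\mu)$, and the quadratic instance suffices.

Otherwise, let $s=\sqrt{\mu/a}\le1$, let $\varsigma$ be standard Gaussian, and take

$$
\phi(X,Y)=\tfrac\mu2X^2+\tfrac a2Y^2+\tfrac a2V^2,\qquad V=(Y-sX)_+.
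$$

This function is $\mu$-strongly convex and $3a$-smooth, with minimizer $0$. Its partial derivatives are $\partial_X\phi=\mu X-asV$ and $\partial_Y\phi=a(Y+V)$.

Let $\Delta^2=\limsup_t\mathbb E(X_t^2+Y_t^2)$. If $\Delta=\infty$, we are done. Otherwise, in the first two coordinates, $\mathbb Ew^{(t)}$ and $\mathbb EG^{(t)}$ are bounded. By (3), so are $\mathbb Ez^{(t)}$ and $\mathbb Ex^{(t)}=-\eta\sum_{j<t}\mathbb EG^{(j)}$. The time average of $\mathbb E\nabla\phi$ therefore tends to zero.

Let $\langle\cdot\rangle$ denote the limit of time-averaged expectations, along a subsequence on which the finitely many averages below converge. From $\langle\nabla\phi\rangle=0$, we get

$$
\langle V\rangle=s\langle X\rangle\le s\Delta,\qquad \langle Y\rangle=-\langle V\rangle.
$$

Since $|Y|\le2V+2s|X|-Y$, it follows that

$$
\langle|Y|\rangle\le5s\Delta,\qquad \langle|\partial_Y\phi|\rangle\le6as\Delta. \tag{22}
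$$

Let $n=\lfloor1/\rho\rfloor$. By (4),

$$
\Omega_t:=\eta\sum_{i=t}^{t+n-1}(\mathcal N\varepsilon_Y)_i=Y_t-Y_{t+n}-\eta\sum_{i=t}^{t+n-1}(\mathcal F\partial_Y\phi)_i.
$$

The weights of $\mathcal F$ sum to at most one, and $\eta an\le1/3$. So (22) gives $\langle|\Omega|\rangle\le12s\Delta$.

On the other hand, for $t\le j<t+n$, the coefficient of $\eta\varepsilon_Y^{(j)}$ in $\Omega_t$ is

$$
1-\alpha\sum_{i=0}^{t+n-2-j}(1-\rho)^i\ge(1-\rho)^{n-1}\ge e^{-1}.
$$

Given the $Z$-process, $\Omega_t$ is thus a centred Gaussian with variance at least

$$
\frac{\eta^2\gamma}{e^2P^2}\sum_p\sum_{j=t}^{t+n-1}(v_{p,Z}^{(j)})^2.
$$

Every real Gaussian variable $v$ satisfies $(\mathbb E|v|)^2\gtrsim\mathbb Ev^2$. For $t\ge1/\rho$, Jensen's inequality for the Euclidean norm and (18) then give

$$
\mathbb E|\Omega_t|\gtrsim\frac{\eta\sqrt\gamma}P\Big(\sum_p\sum_{j=t}^{t+n-1}\big(\mathbb E|v_{p,Z}^{(j)}|\big)^2\Big)^{1/2}\gtrsim\eta\sqrt{\frac{\gamma B}{P\rho}}.
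$$

Comparing the two bounds on $\Omega$, we conclude that

$$
\Delta^2\gtrsim\frac a\mu\cdot\frac{\eta^2\gamma B}{P\rho}\gtrsim\frac{\eta\gamma B}{\mu P}\,\chi(L).
$$

Since $\Delta^2$ is a limit superior, the required bound holds at arbitrarily large times $T$. ∎
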